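# When strong dual functions are enough: the strong Feller condition for stochastic generalized Benders decomposition

Claude

*Autonomous unpublished manuscript*

**Keywords:** generalized Benders decomposition; general dual function; multistage stochastic mixed-integer programming; strong Feller property

**Abstract.** Generalized Benders decomposition can fail on a continuous master domain even when every cut is strong at its generating point. We determine when strongness is enough for multistage stochastic programs with compact decision sets, lower semicontinuous costs, stagewise independent noise and bounded value functions. Each iteration of our nested algorithm simulates the current policy until few paths yield a violated cut. The cuts may be any lower semicontinuous strong dual functions determined measurably by the subproblem, and no Lipschitz constant is assumed. We prove that the optimality gap vanishes almost surely for all such costs and cuts if and only if the law of each right-hand side depends setwise continuously on the preceding decision. For two-stage problems we find the exact worst-case limiting gap. For additive noise a density suffices, and without a density no randomized method that relies on such cuts can always certify the optimal value. We also give sharp bounds in two cases where the condition can fail: nondecreasing cuts with a scalar noise factor, and semialgebraic cuts in two-stage problems with finitely many generic scenarios.

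## 1. Introduction

The methods of Benders (1962) and Geoffrion (1972) replace the value function of a subproblem by lower bounds obtained from duality. For integer or nonconvex subproblems these bounds are general dual functions (Carøe and Tind, 1998; Hooker and Ottosson, 2003; Bolusani and Ralphs, 2022). Duality promises only that such a function is *strong*, meaning exact at the point where it was generated. Liu showed that this does not ensure convergence when the master variables are continuous, because successive cuts can become narrower and narrower. Liu proved finite termination under an extra condition, uniform local strongness, and observed that it is hard to verify.

The general convergence theorems for multistage problems also rely on uniformity. Zou et al. (2019) require binary states. Ahmed et al. (2022) and Forcier and Leclère (2023) require a common Lipschitz constant for all cuts. So does the recent analysis of Leclère (2026), which covers random sampling and general distributions. Zhang and Sun (2022) enforce such a constant by regularization, assuming an exact penalty on a finite scenario tree. Other results concern particular cuts: step functions (Philpott et al., 2020), scaled cuts (van der Laan and Romeijnders, 2024) and ReLU cuts (Deng and Xie, 2024; Bansal and Küçükyavuz, 2026). Mixed-integer value functions have jumps, however, so their strong cuts generally have no common Lipschitz constant.

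We ask for which problems strongness alone suffices. The answer is a condition on the noise, which can be checked without knowing the value function or the cuts. A density is known to make expected integer recourse costs continuous (Schultz, 1995). This does not settle the question, since the objective in Liu's counterexample is already smooth.

Our results hold under the compactness, semicontinuity, independence and boundedness assumptions of Section 2. They are the following.

1. A sampled nested algorithm converges for all costs and all strong dual functions if and only if its transitions are *strong Feller* (Theorem 6). The dual functions must be lower semicontinuous and determined by the subproblem. Finite master domains and additive noise with a density are special cases.
2. The limiting gap is bounded in terms of the jumps of the transition probabilities, and this bound is exact for two-stage problems. If one finite measure bounds all transition probabilities, the expected number of master iterations with gap above $\epsilon$ is $O(1/\epsilon)$, whatever the cuts.
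3. For every additive noise without a density, and every randomized method that learns the subproblem only through strong dual functions, there is an instance whose optimal value the method cannot certify (Proposition 4).
4. For nondecreasing cuts, bounded right-hand sides in $\mathbb R^m$ and a common scalar noise factor of bounded density, one path per iteration suffices. With $T$ recourse stages, the worst-case expected number of iterations with gap above $\epsilon$ then has order $(T/\epsilon)^{m+1}$ (Theorem 11).
5. In two-stage problems with semialgebraic value functions and cuts, finitely many generic scenarios and $n$ continuous master variables, the limiting gap is at most the contribution of $n$ scenarios. This is sharp (Theorem 12).

Several ingredients are borrowed. Sampling forward paths is due to Pereira and Pinto (1991), and sharing dual solutions between sampled right-hand sides is used by Higle and Sen (1991). Lemma 2 is the telescoping argument of Efroni et al. (2019), which Leclère (2026) combined with a bounded potential to analyze Lipschitz cuts. The countable covering in Lemma 8 resembles consistency proofs in universal and nearest-neighbor learning (Hanneke, 2021; Dasgupta and So, 2024). The constant in Theorem 6(c) is a coverability coefficient in the sense of Xie et al. (2023).

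Section 2 sets up the problem and the algorithm. Section 3 gives two counterexamples. Section 4 proves the characterization and treats three special cases, and Section 5 concludes.

## 2. Framework of nested generalized Benders decomposition

The stages are $t=0,\dots,T$, so $T=1$ is the two-stage case. At stage $t$ we observe a right-hand side $b_t$ in a closed set $B_t\subseteq\mathbb R^m$. We then choose $x_t$ in a nonempty compact subset $X_t$ of a Euclidean space and pay $c_t(x_t,b_t)$. The cost $c_t:X_t\times B_t\to[0,+\infty]$ is lower semicontinuous (lsc), and the value $+\infty$ encodes constraints. The set $B_0=\{b_0\}$ is a single point. For $t\ge1$,

$$b_t=H_t(x_{t-1},\xi_t)\in B_t,$$

where $\xi_1,\dots,\xi_T$ are independent, and $H_t$ is Borel and continuous in its first argument. Write

$$P_t(A\mid x)=\mathbb P\{H_t(x,\xi_t)\in A\},\qquad P_tg(x)=\mathbb E\,g(H_t(x,\xi_t)).$$

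A *model* of the future cost is a bounded lsc function $q\ge0$ on $X_t$. It defines the subproblem

$$v_t[q](b)=\min_{x\in X_t}\ c_t(x,b)+q(x). \tag{1}$$

The value functions are $v_T=v_T[0]$ and $v_t=v_t[P_{t+1}v_{t+1}]$, and the optimal value is $v^\star=v_0(b_0)$. We assume relatively complete recourse in the form

$$v_t\le M<\infty\quad\text{on }B_t,\qquad t=0,\dots,T. \tag{2}$$

By Fatou's lemma and compactness these functions are lsc. The minimum in (1) is attained by a Borel selection (Bertsekas and Shreve, 1978, Chapter 7). Convexity and continuity of $v_t$ are not assumed.

**Definition 1 (Strong dual oracle).** *An oracle assigns to each stage $t\ge1$, model $q$ and point $\hat b\in B_t$ an lsc function $\psi_t[q](\cdot,\hat b):B_t\to\mathbb R$ such that*

$$\psi_t[q](b,\hat b)\le v_t[q](b)\quad\forall b\in B_t,\qquad \psi_t[q](\hat b,\hat b)=v_t[q](\hat b).$$

*For each $q$, the function $\psi_t[q]$ is Borel in $(b,\hat b)$.*

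Thus a cut is determined by the subproblem that produces it, but no uniformity in $\hat b$ or $q$ is required. Lower semicontinuity ensures that the master problems attain their minima. As usual, we assume that all choices made by the algorithm are measurable.

Fix tolerances $\alpha_k\in(0,1)$ with $\sum_k\alpha_k<\infty$. The algorithm keeps, for each stage, the maximum $V_t$ of zero and the cuts found so far.

**Algorithm 1** Sampled nested generalized Benders decomposition

Set $V_t^1=0$ for $t=1,\dots,T$. For $k=1,2,\dots$:

1. *Models.* Set $q_T^k=0$. For $t<T$, choose a model with $P_{t+1}V_{t+1}^k-\alpha_k\le q_t^k\le P_{t+1}V_{t+1}^k$. Write $\hat v_t^k=v_t[q_t^k]$.
2. *Master problem.* Compute $LB_k=\hat v_0^k(b_0)$. Let $\pi^k$ be a policy that selects minimizers of (1) for these models.
3. *Cuts.* Starting from $V_t=V_t^k$, simulate independent paths of $\pi^k$. Whenever a path has $V_t(b_t)<\hat v_t^k(b_t)-\alpha_k$, replace $V_t$ by $\max\{V_t,\psi_t[q_t^k](\cdot,b_t)\}$. Stop at the first $N\ge\alpha_k^{-2}$ such that at most $\alpha_kN$ of the first $N$ paths have produced a cut.
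4. *Update.* Set $V_t^{k+1}=V_t$.

The models are *exact* if $q_t^k=P_{t+1}V_{t+1}^k$. Exact integration is not needed. For continuous cuts, the uniform law of large numbers shows that a large finite average, shifted down and truncated at zero, is admissible.

Let $J(\pi^k)$ be the expected cost of $\pi^k$. The *gap* is $\Delta_k=J(\pi^k)-LB_k$. We write $\mathbb E^k$ for expectation over a fresh path of $\pi^k$, with all functions built by the algorithm held fixed.

**Lemma 2.** *For all $k$ and $t$ we have $0\le V_t^k\le v_t$, $\hat v_t^k\le v_t$ and $LB_k\le v^\star\le J(\pi^k)$. Moreover,*

$$\Delta_k\le T\alpha_k+\sum_{t=1}^T\mathbb E^k\big[\hat v_t^k(b_t)-V_t^k(b_t)\big]. \tag{3}$$

*Proof.* If $V_t^k\le v_t$ for all $t$, then $q_t^k\le P_{t+1}v_{t+1}$, so $\hat v_t^k\le v_t$. Every new cut then lies below $v_t$, and the first claims follow by induction on $k$.

Along a path, $\hat v_t^k(b_t)=c_t(x_t,b_t)+q_t^k(x_t)$. Summing over $t$ gives

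$$\sum_{t=0}^Tc_t(x_t,b_t)-LB_k=\sum_{t=1}^T\big[\hat v_t^k(b_t)-q_{t-1}^k(x_{t-1})\big].$$

Take expectations and use $\mathbb E^kq_{t-1}^k(x_{t-1})\ge\mathbb E^kV_t^k(b_t)-\alpha_k$. □

## 3. Counterexamples for the framework

Liu's counterexample uses one particular family of cuts and one tie-breaking rule. We first show that any jump in a transition probability defeats all Lipschitz cuts and all tie-breaking rules.

**Proposition 3.** *Suppose that $x^j\to\bar x$ in $X_{t-1}$, and that*

$$\limsup_j P_t(A\mid x^j)>P_t(A\mid\bar x)+a$$

*for some Borel set $A$ and some $a>0$. Let $0<\gamma<M$. There are costs satisfying (2) that admit an oracle each of whose cuts is Lipschitz. For every such oracle, Algorithm 1 with exact models has*

$$J(\pi^k)-v^\star\ge(M-\gamma)a-\gamma\qquad\text{for all }k.$$

*Proof.* By outer regularity, and after passing to a subsequence, there is an open set $U\subseteq\mathbb R^m$ with $P_t(U\mid x^j)\ge P_t(U\mid\bar x)+a$ for all $j$. The function

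$$\delta(x)=\mathbb E\min\{1,\|H_t(x,\xi_t)-H_t(\bar x,\xi_t)\|\}$$

is continuous, with $\delta(\bar x)=0$ and $\delta(x^j)>0$.

On the compact set $\{\bar x,x^1,x^2,\dots\}$ let $c_{t-1}(x,b)=\gamma(1-\sqrt{\delta(x)})$, and let $c_{t-1}=+\infty$ elsewhere. Let $c_t(x,b)=(M-\gamma)\mathbf 1_U(b)$, and let all other costs be zero. These costs are lsc and satisfy (2).

At stage $t$, the cut $v_t[q](\hat b)-\rho\|b-\hat b\|$ is valid if we take $\rho=M/\operatorname{dist}(\hat b,U^c)$ for $\hat b\in U$ and $\rho=0$ otherwise. At the other stages the value of (1) does not depend on $b$. So an oracle with Lipschitz cuts exists.

For any such oracle $V_t^k$ is bounded and Lipschitz. Hence $|q_{t-1}^k(x)-q_{t-1}^k(\bar x)|\le L_k\delta(x)$ for some finite $L_k$. Moving from $\bar x$ to $x^j$ changes the objective of stage $t-1$ by at most $L_k\delta(x^j)-\gamma\sqrt{\delta(x^j)}$, which is negative for large $j$. The policy therefore always selects one of the points $x^j$, and

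$$J(\pi^k)\ge(M-\gamma)\big(P_t(U\mid\bar x)+a\big).$$

Selecting $\bar x$ shows that $v^\star\le\gamma+(M-\gamma)P_t(U\mid\bar x)$. □

The second counterexample concerns the lower bound, and it applies to every algorithm. Consider the two-stage problem

$$\min_{x\in[0,1]^m}\ \mathbb E\,v(x+\xi), \tag{4}$$

with $B_1=\mathbb R^m$ and $v$ lsc with values in $[0,1]$. A *method* knows the law of $\xi$ and queries the oracle at a sequence of points. Each query is a measurable function of a random seed and the earlier answers.

**Proposition 4.** *Suppose that the singular part of the law of $\xi$, with respect to Lebesgue measure, has mass greater than $a>0$. For every method there is an oracle for $v\equiv1$ such that, almost surely, all cuts returned are also valid and strong for an instance of (4) with optimal value at most $1-a$.*

The true optimal value is $1$, so the cuts never justify a lower bound closer than $a$ to it.

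*Proof.* Choose a compact Lebesgue-null set $C$ with $\mathbb P\{\xi\in C\}\ge a$. For $z\in[0,1]^m$, define an oracle by $\psi(b,\hat b)=1-\rho\|b-\hat b\|$, where

$$\rho=\lceil1/\operatorname{dist}(\hat b,C+z)\rceil\quad\text{if }\hat b\notin C+z,\qquad \rho=0\quad\text{otherwise}.$$

Each answer is determined by the query and the integer $\rho$. For a fixed seed, the set of points that the method could query, over all finite sequences of integer answers, is therefore countable and does not depend on $z$.

Each of these points lies in $C+z$ only for a null set of $z$. By Fubini's theorem there is a $z$ for which, almost surely, no query lies in $C+z$. All returned cuts are then nonpositive on $C+z$. They are thus valid and strong for the lsc function $v'=1-\mathbf 1_{C+z}$, and $\mathbb E\,v'(z+\xi)\le1-a$. □

## 4. The strong Feller condition

Proposition 3 shows that jumps of the transition probabilities obstruct convergence. We now prove that nothing else does.

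**Definition 5 (Feller defect).** *The defect of stage $t$ is*

$$d_t=\sup\Big\{\limsup_jP_t(A\mid x^j)-P_t(A\mid\bar x)\ :\ A\text{ Borel},\ x^j\to\bar x\text{ in }X_{t-1}\Big\}.$$

Taking complements shows that $d_t=0$ exactly when $P_t(A\mid\cdot)$ is continuous for every Borel set $A$. This is the classical *strong Feller* property. It implies that $P_tg$ is continuous for every bounded Borel function $g$.

**Theorem 6.** *Under the assumptions of Section 2, and for every oracle, each iteration of Algorithm 1 almost surely ends after finitely many paths. Moreover:*

*(a) Almost surely, $\ \limsup_k\Delta_k\le M\sum_{t=1}^Td_t$.*

*(b) If $0\le g<Md_t$ for some $t$, then there are costs satisfying (2), and an oracle, for which the algorithm with exact models has $\Delta_k>g$ for all $k$.*

*(c) If there are finite measures $\nu_t$, of total mass $C_t$, with $P_t(\cdot\mid x)\le\nu_t$ for all $x$, then*

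$$\sum_{k=1}^\infty\mathbb E\,\Delta_k\le M\sum_{t=1}^TC_t+T(2+5M)\sum_{k=1}^\infty\alpha_k .$$

*In particular, $\Delta_k\to0$ almost surely for all admissible costs, oracles and models if and only if every $P_t$ is strong Feller. For $T=1$, the supremum of the limiting gap over these choices is exactly $Md_1$.*

The proof needs two lemmas. We use the fact that projections of Borel sets, and their complements, are universally measurable (Bertsekas and Shreve, 1978, Chapter 7).

**Lemma 7.** *If $E_1\supseteq E_2\supseteq\cdots$ are universally measurable sets with empty intersection, then*

$$\lim_j\ \sup_xP_t(E_j\mid x)\le d_t.$$

*Proof.* Call the limit $\ell$, and choose $x^j$ with $P_t(E_j\mid x^j)\to\ell$. By compactness we may pass to a subsequence with $x^j\to\bar x$. Fix $i$, and take a Borel set $A\supseteq E_i$ with $P_t(A\mid\bar x)=P_t(E_i\mid\bar x)$. Then

$$\ell\le\limsup_jP_t(A\mid x^j)\le P_t(E_i\mid\bar x)+d_t.$$

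Let $i\to\infty$. □

**Lemma 8.** *Step 3 of iteration $k$ ends almost surely. Let $p^k$ be the probability that a fresh path of $\pi^k$ has $V_t^{k+1}(b_t)<\hat v_t^k(b_t)-\alpha_k$ for some $t$. Then $\mathbb E\,p^k\le5\alpha_k$.*

*Proof.* Condition on the history before Step 3, so that the paths are independent and identically distributed. Write $\alpha=\alpha_k$, and let $S_n$ count the paths among the first $n$ that produce a cut.

Fix $t$. Enumerate the pairs $(O_i,\theta_i)$ in which $\theta_i$ is rational and $O_i$ belongs to a countable base of the topology of $B_t$. Let $G_i$ be the set of points $\hat b\in O_i$ such that

$$\hat v_t^k(\hat b)-\alpha<\theta_i<\psi_t[q_t^k](b,\hat b)\qquad\forall b\in O_i .$$

Each $G_i$ is universally measurable. By strongness and lower semicontinuity of the cuts, these sets cover $B_t$.

Once a cut has been added at a point of $G_i$, every $b\in G_i$ satisfies $V_t(b)>\theta_i>\hat v_t^k(b)-\alpha$. So each $G_i$ receives at most one cut in this iteration. For any $I$, the number of stage-$t$ cuts in $n$ paths is therefore at most $I$ plus the number of paths with $b_t\notin G_1\cup\dots\cup G_I$. Divide by $n$, apply the strong law of large numbers, and let $I\to\infty$. Summing over $t$ gives $S_n/n\to0$ almost surely, so the stopping time $N$ is finite.

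Let $p_i$ be the conditional probability that path $i$ produces a cut, given the earlier paths. The functions $V_t$ only increase, so $p_1\ge\dots\ge p_{N+1}=p^k$. Since $1-p/2\le e^{-p/2}$, the process

$$Z_n=2^{-S_n}\exp\Big(\tfrac12\sum_{i\le n}p_i\Big)$$

is a nonnegative supermartingale, and $\mathbb E Z_N\le1$. If $p^k>4\alpha$, then $S_N\le\alpha N$ and $N\ge\alpha^{-2}$ give $Z_N\ge e^{\alpha N}\ge1/\alpha$. This event has probability at most $\alpha$, so $\mathbb E\,p^k\le5\alpha$. □

*Proof of Theorem 6.* Finiteness of the iterations is Lemma 8. By the definition of $p^k$,

$$\mathbb E^k\big[\hat v_t^k(b_t)-V_t^{k+1}(b_t)\big]\le\alpha_k+Mp^k.$$

Combining this with (3) gives

$$\Delta_k\le e_k+\sum_{t=1}^T\mathbb E^k\big[V_t^{k+1}(b_t)-V_t^k(b_t)\big],\qquad e_k=2T\alpha_k+TMp^k. \tag{5}$$

Lemma 8 gives $\mathbb E\,e_k\le T(2+5M)\alpha_k$. These bounds are summable, so $e_k\to0$ almost surely.

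(a) Fix a run with $e_k\to0$. The functions $V_t^k$ increase pointwise to a Borel function $V_t^\infty\le M$. For $\gamma>0$, the sets $E_k=\{V_t^\infty-V_t^k>\gamma\}$ decrease to the empty set. The law of $b_t$ under $\pi^k$ is a mixture of the laws $P_t(\cdot\mid x)$. Hence the $t$-th summand in (5) is at most

$$\gamma+M\sup_xP_t(E_k\mid x).$$

By Lemma 7, its upper limit is at most $\gamma+Md_t$. Let $\gamma\to0$.

(b) Apply Proposition 3 with $a$ close to $d_t$ and $\gamma$ small, and use $LB_k\le v^\star$.

(c) The $t$-th summand in (5) is at most $\int(V_t^{k+1}-V_t^k)\,d\nu_t$. Over $k$, these integrals telescope to at most $MC_t$. □

The proof never estimates the width of a cut. Within one iteration, the probability of the region that the cuts miss tends to zero. Across iterations, the strong Feller property stops the policy from concentrating on the shrinking sets where the approximations have not yet settled.

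In the strong Feller case the theorem also gives finite $\epsilon$-termination. Path costs lie in $[0,(T+1)M]$, so simulation estimates $\Delta_k$ to within $\epsilon/3$ with failure probability at most $\beta2^{-k}$. Stop when the estimate is at most $2\epsilon/3$. This happens almost surely, and the returned policy is $\epsilon$-optimal with probability at least $1-\beta$.

*Remark 1.* The loop in Step 3 cannot be replaced by a single path that adds one cut per stage. Let $T=2$, let each $X_t$ be a single point, and let $b_1,b_2$ be uniform on $[0,1]$. Take $c_0=c_1=0$ and $c_2=1$, so that $v^\star=1$, and use exact models. Let the stage-2 cut be $1-|b-\hat b|$. The stage-1 model is a number $q<1$. Let the stage-1 cut be $q\big(1-4|b-\hat b|/(1-q)^2\big)$, whose positive part has integral at most $(1-q)^2/4$.

After $k\ge1$ paths, $1-q$ is the average distance from a point of $[0,1]$ to the $k$ samples of $b_2$. For each point, this distance exceeds $s$ with probability at most $(1-s)^k$. Hence $\mathbb E(1-q)^2\le2/((k+1)(k+2))$, which also holds for $k=0$. Summing gives $\mathbb E\sup_kLB_k\le1/2$.

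### 4.1. Finite master domains and noise with a density

**Corollary 9.** *Suppose that each stage $t\ge1$ satisfies one of the following.*

1. *The set $X_{t-1}$ is finite.*
2. *The right-hand side has the form $b_t=(g(z,\omega),\ h(x_{t-1},\omega)+\zeta)$. Here $\xi_t=(\omega,\zeta)$, the vector $z$ collects integer components of $x_{t-1}$, and $\zeta$ has a conditional Lebesgue density given $\omega$. The first block may be absent.*

*Then $\Delta_k\to0$ almost surely, for every oracle.*

*Proof.* Let $x^j\to\bar x$. In the first case $x^j=\bar x$ eventually. In the second, $z$ is eventually constant and $h(x^j,\omega)\to h(\bar x,\omega)$. Translation is continuous in $L^1$, so the conditional laws given $\omega$ converge in total variation. Dominated convergence gives $d_t=0$, and Theorem 6 applies. □

Together with Proposition 4, this gives a dichotomy for problem (4). Some method certifies the optimal value to every accuracy, for every $v$ and every oracle, if and only if $\xi$ has a density. If $\xi$ is Gaussian with covariance $\sigma^2I$, Theorem 6(c) holds with $C_1=(1+1/(\sigma\sqrt{2\pi}))^m$.

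For $T=1$, the strong Feller property also implies Liu's condition. Drop the stage index, write $\psi=\psi_1[0]$ and $\psi^+=\max\{\psi,0\}$, and put

$$f(x)=c_0(x)+Pv(x),\qquad \phi(x,\hat x)=c_0(x)+\mathbb E\,\psi^+\big(H(x,\xi),H(\hat x,\xi)\big).$$

Then $\phi(\cdot,\hat x)$ is an lsc minorant of $f$ that is strong at $\hat x$.

The *basic algorithm* (Liu, Algorithm 1) minimizes the maximum of zero and the cuts $\phi(\cdot,\hat x)$ found so far. It evaluates $f$ at the minimizer and adds the cut generated there. It stops when the best value found is within $\epsilon$ of the master value.

The function $\phi$ is *uniformly locally strong* if for every $\epsilon>0$ there is a $\delta>0$ with the following property. Whenever $\|x-\hat x\|<\delta$, we have $f(x)-\phi(x,\hat x)<\epsilon$ if $f(x)$ is finite, and $\phi(x,\hat x)=+\infty$ otherwise. On a compact domain, with master minima attained, this makes the basic algorithm stop for every $\epsilon>0$ (Liu, Theorem 5).

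**Corollary 10.** *If $T=1$ and $P$ is strong Feller, then $\phi$ is uniformly locally strong for every oracle.*

*Proof.* If $f(x)=+\infty$, then $c_0(x)=+\infty$ and $\phi(x,\hat x)=+\infty$. By compactness, it remains to consider sequences $x^j,\hat x^j$ with a common limit and $f(x^j)<\infty$.

For $\gamma,r>0$, let $E_r$ be the set of $\hat b$ such that $\psi(b,\hat b)\le v(\hat b)-\gamma$ for some $b$ with $\|b-\hat b\|<r$. These sets are universally measurable and decrease to the empty set as $r\downarrow0$. We have

$$f(x^j)-\phi(x^j,\hat x^j)\le Pv(x^j)-Pv(\hat x^j)+\gamma+M\sup_xP(E_r\mid x)+M\,\mathbb P\{\|H(x^j,\xi)-H(\hat x^j,\xi)\|\ge r\}.$$

As $j\to\infty$, the first difference and the last term vanish by continuity. Letting $r\to0$ with Lemma 7, and then $\gamma\to0$, shows that the left side tends to zero. □

### 4.2. Nondecreasing dual functions

Theorem 6(c) counts master iterations. It does not count subproblems, since cuts may be arbitrarily narrow. Such a count becomes possible when each cut satisfies

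$$\psi(b,\hat b)\ge\psi(\hat b,\hat b)\qquad\text{for all }b\ge\hat b. \tag{6}$$

If $b$ enters only through constraints $Wx\ge b$ and $B_t$ is a box, any cut can be given this property. It suffices to replace it by $\psi(\min\{b,\hat b\},\hat b)$, with the minimum taken componentwise.

The *single-path variant* of Algorithm 1 simulates one path in Step 3 and adds a cut at every stage. It solves $T+1$ stage problems per iteration. Here the choice of strong cut may even depend on the whole history. Let $\mathbf e=(1,\dots,1)$.

**Theorem 11.** *Suppose that each $B_t$ lies in a cube of side $D$ and that all cuts satisfy (6). Suppose also that $b_t=h_t(x_{t-1},\omega_t)+\zeta_t\mathbf e$, where the scalar $\zeta_t$ has a conditional density at most $\kappa$ given $\omega_t$.*

*(a) The single-path variant with $\alpha_k=\epsilon/(3T)$ satisfies*

$$\mathbb E\,\#\{k:\Delta_k>\epsilon\}\le\frac{3TM}{\epsilon}\Big(2+\frac{3\kappa DTM}{\epsilon}\Big)^m .$$

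*(b) Let $m,T\ge1$, $\kappa\ge1$ and $0<\epsilon\le1/8$. There are a mixed-integer linear instance with $M=2$ and $D=5$, a choice of cuts and a tie-breaking rule for which, with exact models and with probability at least $3/4$,*

$$\#\{k:\Delta_k>\epsilon\}\ge\frac{T}{12\epsilon}\Big(\frac{\kappa T}{4\epsilon}\Big)^m .$$

The noise may be supported on a line, so the strong Feller property need not hold.

*Proof.* (a) Let $b_t^j$ be the point sampled in iteration $j$. For $b\in\mathbb R^m$ put

$$W_t^k(b)=\max\big(\{0\}\cup\{\hat v_t^j(b_t^j):j<k,\ b_t^j\le b\}\big).$$

This function takes values in $[0,M]$ and is nondecreasing in $b$ and $k$. By (6), $W_t^k\le V_t^k$ on $B_t$.

Let $r=\epsilon/(3\kappa TM)$, and let $\lceil b\rceil$ denote $b$ rounded up to the grid $r\mathbb Z^m$. The set $\Gamma_t=\{\lceil b\rceil:b\in B_t\}$ has at most $(2+D/r)^m$ points. At $b=b_t^k$,

$$\hat v_t^k(b)-V_t^k(b)\le\big[W_t^{k+1}(\lceil b\rceil)-W_t^k(\lceil b\rceil)\big]+\big[W_t^k(b+r\mathbf e)-W_t^k(b)\big].$$

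Any nondecreasing $w:\mathbb R\to[0,M]$ satisfies $\int(w(s+r)-w(s))\,ds\le Mr$. So the second bracket has expectation at most $\kappa Mr$, given the history $\mathcal F_k$ before the path.

Put $\Phi_k=\sum_t\sum_{z\in\Gamma_t}W_t^k(z)$. Then (3) gives

$$\Delta_k\le2\epsilon/3+\mathbb E[\Phi_{k+1}-\Phi_k\mid\mathcal F_k].$$

The sequence $\Phi_k$ is nondecreasing and at most $TM(2+D/r)^m$. Its conditional expected increase exceeds $\epsilon/3$ whenever $\Delta_k>\epsilon$. This proves (a).

(b) Let $p=2\epsilon/T$. The decisions are $u\in[0,1]^m$ and $y\in\{0,1\}$. Stage $0$ is free, and each later stage costs $y$ subject to $3y\mathbf e\ge b$. Let $b_t=u_{t-1}+\zeta_t\mathbf e$ and $B_t=[-2,3]^m$. With probability $1-p$, the variable $\zeta_t$ is uniform on $[-2,-1]$. With probability $p$ it is uniform on $[1,1+p/\kappa]$, and we call this a rare event. Every policy $\pi^k$ costs $Tp=2\epsilon$, and $v_t\le2$.

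The generating points satisfy $\hat b\le0$ or $\hat b\ge\mathbf e$. In these two cases use the valid strong cuts

$$\min q\qquad\text{and}\qquad\min q+1-(\kappa/p)\|(\hat b-b)^+\|_\infty .$$

The grid $[0,1]^m\cap(2p/\kappa)\mathbb Z^m$ has $G\ge(\kappa/(2p))^m\ge2T$ points. Order them by nonincreasing coordinate sum. Each stage $t<T$ selects the first point $u$ that has not yet been followed by a rare event at stage $t+1$.

Suppose that every stage has seen fewer than $G$ rare events. We show by induction that $q_t^k(u)=0$, so that this selection is optimal and $\min q_t^k=0$. Every earlier grid point exceeds $u$ by at least $2p/\kappa$ in some coordinate. Hence every earlier rare right-hand side exceeds all right-hand sides reachable from $u$ by at least $p/\kappa$ in that coordinate. All earlier cuts are therefore nonpositive on the reachable set, which proves the claim. In particular $LB_k=0$ and $\Delta_k=2\epsilon$.

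Let $K=\lfloor G/(6p)\rfloor$. The probability that some stage sees $G$ rare events in $K$ paths is at most $T(eKp/G)^G\le T2^{-G}\le1/4$. Otherwise the first $K+1\ge G/(6p)$ iterations all have gap $2\epsilon$. □

### 4.3. Finitely many scenarios

With finitely many scenarios and continuous master variables, the defect is typically $1$, and Theorem 6(a) gives no information. For semialgebraic cuts and generic scenarios, a much better bound holds.

Let $X\subset\mathbb R^n\times\mathbb Z^l$ be compact and let $c_0:X\to[0,\infty)$ be lsc. Take $N\ge n$ scenarios with probabilities $p_1\ge\dots\ge p_N$, and put $b_i(x)=\xi_i-A_ix$. Scenario $i$ has an lsc value function $v_i:\mathbb R^m\to[0,M]$ and lsc strong dual functions $\psi_i(\cdot,\hat b)$. We run the basic algorithm with

$$f(x)=c_0(x)+\sum_ip_i\,v_i(b_i(x)),\qquad \phi(x,\hat x)=c_0(x)+\sum_ip_i\,\psi_i^+(b_i(x),b_i(\hat x)).$$

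**Theorem 12.** *Suppose that each $v_i$ is semialgebraic and that each $\psi_i$ is semialgebraic in $(b,\hat b)$. For Lebesgue-almost every $(\xi_1,\dots,\xi_N)$, the basic algorithm stops for every*

$$\epsilon>M(p_1+\dots+p_n).$$

*This threshold cannot be lowered.*

*Proof.* We use standard facts from Bochnak et al. (1998). Sets defined by first-order formulas from semialgebraic data are semialgebraic. Semialgebraic maps do not increase dimension. A semialgebraic function on $\mathbb R^m$ is continuous outside a closed semialgebraic set of dimension less than $m$.

Fix a rational $\gamma>0$. Let $r_i(\hat b)$ be the supremum of those $r\in[0,1]$ for which $v_i(b)-\psi_i(b,\hat b)<\gamma$ whenever $\|b-\hat b\|<r$. The function $r_i$ is semialgebraic, and it is positive wherever $v_i$ is continuous. Hence it is continuous and positive outside a closed semialgebraic set $\Sigma_i$ of dimension at most $m-1$.

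Fix a set $I$ of $n+1$ scenarios and the integer part of $x$. Consider the tuples $(\xi_i)_{i\in I}$ for which some such $x$ has $b_i(x)\in\Sigma_i$ for all $i\in I$. They lie in an affine image of $\mathbb R^n\times\prod_{i\in I}\Sigma_i$, whose dimension is at most

$$n+(n+1)(m-1)=(n+1)m-1.$$

They therefore form a null set. Discard these sets for all $I$, all integer parts and all rational $\gamma$.

Suppose that the algorithm does not stop, and choose a rational $\gamma$ with $0<\gamma<\epsilon-M(p_1+\dots+p_n)$. Let $\bar x$ be a cluster point of the iterates. At most $n$ scenarios have $b_i(\bar x)\in\Sigma_i$. For the others, $r_i$ is bounded away from zero near $b_i(\bar x)$. Take iterates $x^j,x^k$, with $j<k$, sufficiently close to $\bar x$. When $x^k$ is generated, the gap is at most

$$f(x^k)-\phi(x^k,x^j)\le\gamma+M(p_1+\dots+p_n)<\epsilon,$$

which is a contradiction.

For sharpness we use $n$ copies of Liu's shrinking cuts. Let $m=1$, $X=[0,1]^n$, $c_0=0$ and $v_i\equiv M$. For $i>n$ let $\psi_i\equiv M$. For $i\le n$ let $b_i(x)=\xi_i-x_i$, and let $\psi_i(b,\hat b)$ equal $M(1-2|b-\hat b|/\hat b)$ if $\hat b>0$ and $M$ otherwise.

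Take any $\xi_1,\dots,\xi_n\in(0,1)$ and put $x_i^k=\xi_i(1-2^{-k})$. At $x^k$, all earlier cuts of the first $n$ scenarios are nonpositive, so $x^k$ solves the master problem. Since $f\equiv M$, the gap never falls below $M(p_1+\dots+p_n)$. □

For $N$ equally likely scenarios drawn independently from a density, the threshold is $nM/N$ almost surely. This parallels the bound of Aubin and Ekeland (1976), in which the duality gap is governed by the number of linking constraints. Here the gap is governed by the number of continuous linking variables.

## 5. Conclusion

For stochastic programs with compact decision sets and bounded lsc value functions, whether strong dual functions suffice is decided by the transition probabilities. Algorithm 1 converges for all costs and all lsc strong dual oracles exactly when the transitions are strong Feller. Finite master domains and additive noise with a density are two instances of this condition, while a deterministic problem with continuous master variables is the opposite extreme. For additive noise without a density, no change of algorithm removes the obstruction unless more is known about the subproblem or its cuts. Monotonicity and semialgebraicity are two such kinds of knowledge, and each leads to a sharp bound.

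These results assume relatively complete recourse. Feasibility cuts, which Liu's framework allows, are not treated here.

## References

Ahmed, S., Cabral, F.G., Freitas Paulo da Costa, B., 2022. Stochastic Lipschitz dynamic programming. Mathematical Programming 191, 755–793.

Aubin, J.-P., Ekeland, I., 1976. Estimates of the duality gap in nonconvex optimization. Mathematics of Operations Research 1, 225–245.

Bansal, A., Küçükyavuz, S., 2026. Normalization of ReLU dual for cut generation in stochastic mixed-integer programs. arXiv:2602.05974.

Benders, J., 1962. Partitioning procedures for solving mixed-variables programming problems. Numerische Mathematik 4, 238–252.

Bertsekas, D.P., Shreve, S.E., 1978. Stochastic Optimal Control: The Discrete Time Case. Academic Press.

Bochnak, J., Coste, M., Roy, M.-F., 1998. Real Algebraic Geometry. Springer.

Bolusani, S., Ralphs, T.K., 2022. A framework for generalized Benders' decomposition and its application to multilevel optimization. Mathematical Programming 196, 389–426.

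Carøe, C.C., Tind, J., 1998. L-shaped decomposition of two-stage stochastic programs with integer recourse. Mathematical Programming 83, 451–464.

Dasgupta, S., So, G., 2024. Online consistency of the nearest neighbor rule. Advances in Neural Information Processing Systems 37.

Deng, H., Xie, W., 2024. On the ReLU Lagrangian cuts for stochastic mixed integer programming. arXiv:2411.01229.

Efroni, Y., Merlis, N., Ghavamzadeh, M., Mannor, S., 2019. Tight regret bounds for model-based reinforcement learning with greedy policies. Advances in Neural Information Processing Systems 32.

Forcier, M., Leclère, V., 2023. Trajectory following dynamic programming algorithms without finite support assumptions. Journal of Convex Analysis 30.

Geoffrion, A.M., 1972. Generalized Benders decomposition. Journal of Optimization Theory and Applications 10, 237–260.

Hanneke, S., 2021. Learning whenever learning is possible: universal learning under general stochastic processes. Journal of Machine Learning Research 22.

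Higle, J.L., Sen, S., 1991. Stochastic decomposition: an algorithm for two-stage linear programs with recourse. Mathematics of Operations Research 16, 650–669.

Hooker, J., Ottosson, G., 2003. Logic-based Benders decomposition. Mathematical Programming 96, 33–60.

van der Laan, N., Romeijnders, W., 2024. A converging Benders' decomposition algorithm for two-stage mixed-integer recourse models. Operations Research 72, 2190–2214.

Leclère, V., 2026. SDDP has polynomial iteration complexity in the horizon. arXiv:2610.12713.

Liu, B. A sufficient convergence condition for generalized Benders decomposition with general dual functions. Preprint.

Pereira, M.V.F., Pinto, L.M.V.G., 1991. Multi-stage stochastic optimization applied to energy planning. Mathematical Programming 52, 359–375.

Philpott, A.B., Wahid, F., Bonnans, J.F., 2020. MIDAS: a mixed integer dynamic approximation scheme. Mathematical Programming 181, 19–50.

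Schultz, R., 1995. On structure and stability in stochastic programs with random technology matrix and complete integer recourse. Mathematical Programming 70, 73–89.

Xie, T., Foster, D.J., Bai, Y., Jiang, N., Kakade, S.M., 2023. The role of coverage in online reinforcement learning. International Conference on Learning Representations.

Zhang, S., Sun, X.A., 2022. Stochastic dual dynamic programming for multistage stochastic mixed-integer nonlinear optimization. Mathematical Programming 196, 935–985.

Zou, J., Ahmed, S., Sun, X.A., 2019. Stochastic dual dynamic integer programming. Mathematical Programming 175, 461–502.
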